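# Approximating the splittable pickup and delivery problem with reloads: a $k^{1/3+\varepsilon}$ algorithm and a matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kerivin, Lacroix, Mahjoub and Quilliot showed that the splittable pickup and delivery problem with reloads is NP-hard for one vehicle in a complete directed graph whose costs satisfy the triangle inequalities. We study its approximability in terms of the number $k$ of demands. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $O(k^{1/3+\varepsilon})$-approximation algorithm. We prove that the exponent $1/3$ cannot be lowered unless 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\delta})}$ for some $\delta>0$. This holds even for one vehicle, unit volumes and asymmetric costs in $\{0,1\}$. We also exclude the ratio $2^{\log^{1-\varepsilon}n}$ on $n$ vertices, unless NP has quasi-polynomial-time algorithms.

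**Keywords:** Pickup and delivery; reloads; approximation algorithm; hardness of approximation; separation; rounding.

## 1 Introduction

Allowing goods to be unloaded on the way lets a carrier gather small shipments into full loads. It also makes the routes harder to plan, since one must decide where the shipments meet and how the emptied vehicles get to their next task. In this paper, we ask how close to the optimum a polynomial-time algorithm can come when travel costs depend on the direction of travel.

We work with the *Splittable Pickup and Delivery Problem with Reloads* (SPDPR) of Kerivin et al. (2008). Identical capacitated vehicles start and end at a depot. They must carry $k$ demands, each with its own origin, destination and volume. A demand may be divided, and any part of it may be left at a stop and collected later. The total travel cost is to be minimized, and no completion time limit is imposed.

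Kerivin et al. (2008, Proposition 1) proved that the SPDPR is NP-hard for a single vehicle and a complete directed graph satisfying the triangle inequalities. We keep these restrictions and exclude every ratio $O(k^{1/3-\varepsilon})$ under the following hypothesis.

**(H)** *There is no $\delta>0$ such that 3-SAT with $m$ clauses can be decided in deterministic time $2^{O(m^{1-\delta})}$.*

We then achieve the ratio $O(k^{1/3+\varepsilon})$ unconditionally, for arbitrary costs, volumes and fleet sizes. Under (H), the approximation exponent of the SPDPR is therefore exactly $1/3$. Hypothesis (H) is weaker than the Exponential Time Hypothesis. A running time $2^{o(m)}$ for 3-SAT, as announced in October 2026, does not by itself contradict it. (See MIT Hardness Group et al. (2026) for lower bounds based on such a hypothesis.)

With one vehicle and indivisible unit demands, the SPDPR becomes the preemptive dial-a-ride problem. For symmetric costs on $n$ vertices, the algorithm of Charikar and Raghavachari (1998), combined with the embeddings of Fakcharoenphol et al. (2004), has ratio $O(\log n)$. Gørtz (2006) excluded the ratio $O(\log^{1/4-\varepsilon}n)$ unless NP has randomized quasi-polynomial-time algorithms. These are still the bounds reported by Zhao and Xiao (2026), and we know of no stronger published lower bound for asymmetric costs. For such costs, we raise the lower bound in $n$ to $2^{\log^{1-\varepsilon}n}$, unless NP has quasi-polynomial-time algorithms. All our bounds apply to the asymmetric preemptive dial-a-ride problem as well.

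Another close problem is directed Steiner forest, in which $k$ ordered pairs must be connected by a cheapest subgraph. Chekuri et al. (2011) obtained the ratio $O(k^{1/2+\varepsilon})$. Dodis and Khanna (1999) proved a conditional lower bound of $2^{\log^{1-\varepsilon}n}$, and Dinur and Manurangsi (2018) one of $k^{1/4-o(1)}$. These results do not carry over directly. In the SPDPR, the arcs have capacities and must be traversed in a suitable order along closed walks. Moreover, any arc that brings a vehicle back can also carry demands.

Section 2 contains the lower bounds. Section 3 presents a linear program whose columns describe how to consolidate small demands, and Section 4 deals with the separation problem of its dual. In Section 5, we round the solution of this program and obtain the algorithm.

We close this section with some notation. The initial graph $G=(V,A)$ has $n$ vertices, namely the depot $v_0$ and the *stops*. Reloads take place only at stops. After replacing costs by shortest path lengths, we may suppose that $G$ is complete and that the nonnegative rational costs $c$ satisfy the triangle inequalities. We put $c(v,v)=0$. The vehicle capacity is $B$, the demand set is $P$ with $|P|=k$, and demand $p$ has origin $o^p$, destination $d^p$ and volume $q^p$. Origins and destinations are called *terminals*. The optimal cost is OPT.

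Intermediate visits to the depot can be shortcut. If $y_a$ counts the traversals of arc $a$ in a solution, then:

* $y$ is the arc vector of a closed walk through the depot and all terminals;
* there are $o^p$–$d^p$ flows $x^p$ of value $q^p$ which avoid the depot and satisfy $\sum_p x^p\le By$.

We use nothing else about arbitrary solutions, whereas those we construct need only one vehicle. Hence the size of the fleet plays no role.

## 2 Complexity of the SPDPR

The aim of this section is the following strengthening of the NP-hardness of the SPDPR.

**Proposition 1** *Let $0<\varepsilon<1/3$. Consider the SPDPR with one vehicle, unit volumes, a complete initial graph and costs satisfying the triangle inequalities.*

*(a) Under (H), it has no polynomial-time $O(k^{1/3-\varepsilon})$-approximation algorithm, even if all costs belong to $\{0,1\}$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, it has no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation algorithm.*

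Part (b) is proved in §2.1 and part (a) in §2.4.

### 2.1 Auxiliary instances

To keep demands from profiting from the return trips of the vehicle, we make many copies of a network share these trips.

Let $D$ be an acyclic digraph with arc weights $w\ge0$, let $\Pi$ be a set of ordered pairs of distinct vertices, and let $L,B$ be positive integers. Form an acyclic digraph $D^*$ from $L$ numbered copies of $D$ and a depot. Add arcs of weight zero from the depot to all other vertices, and from every vertex of a copy to every vertex of each later copy. Set
$$c(u,v)=\min\{1,\operatorname{dist}_{D^*}(u,v)\}.$$
These costs satisfy the triangle inequalities. Each pair of $\Pi$ gives a unit demand in each copy, and the vehicle has capacity $B$. We call this the *auxiliary instance*.

**Proposition 2** *(a) Suppose that the pairs of $\Pi$ are joined by paths in an arc set $F$ of $D$, no arc lying on more than $B$ of these paths. Then $\mathrm{OPT}\le |F|+Lw(F)$.*

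*(b) A solution of cost $M$ yields arc sets $F_1,\dots,F_L$ of $D$ with $\sum_i w(F_i)\le M$, each a union of at most $M$ paths. For all but at most $MB$ demands, the origin is joined to the destination in the set $F_i$ of their copy.*

**Proof:** (a) Take the arcs $(u,v)$ of $F$ in topological order of their tails. For each of them, the vehicle traverses its $L$ copies in turn and goes back to the depot. This costs at most $Lw(u,v)+1$. On each copy of the arc, it carries the demands whose paths use that arc.

(b) Call an arc of cost 1 a *jump*. The closed walk makes at most $M$ jumps, and its last arc is one of them. Replace each other arc by a shortest path of $D^*$. Deleting the jumps leaves at most $M$ paths of $D^*$, of total weight at most $M$. Let $F_i$ consist of their arcs in copy $i$.

A path of $D^*$ never returns to a copy it has left. Thus a demand of copy $i$ whose ends are not joined in $F_i$ sends its whole volume through jumps. The jumps have total capacity at most $MB$. □

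**Proof of Proposition 1(b):** An instance of Min-Rep is a bipartite graph on $N$ vertices whose sides are partitioned into groups. A *cover* is a vertex set such that any two groups joined by an edge are joined by an edge within the set. Kortsarz (2001) showed that, for every fixed $\varepsilon>0$, a smallest cover cannot be approximated within $2^{\log^{1-\varepsilon}N}$ unless NP has quasi-polynomial-time algorithms.

As in Dodis and Khanna (1999), orient the edges from left to right and add a vertex $\bar X$ for each group $X$. Add arcs from $\bar X$ to the vertices of $X$ if $X$ is on the left, and in the opposite direction otherwise. Let $\Pi$ contain the pairs $(\bar X,\bar Y)$ of adjacent left and right groups. If this digraph has $\mu$ arcs, take $B=\mu$ and $L=2\mu^3$. The added arcs have weight $\mu/L$ and the others weight zero.

By Proposition 2(a), a cover of size $\rho\ge1$ gives a solution of cost at most $2\mu\rho$. Conversely, a solution of cost $M$ gives a cover of size at most $2M/\mu$. If $M\ge\mu^2$, we can take all vertices. Otherwise, by Proposition 2(b), at least $L/2$ of the sets $F_i$ join all pairs. One of these has weight at most $2M/L$, and its weighted arcs define the cover.

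A ratio $\alpha$ for the SPDPR thus gives a ratio $4\alpha$ for Min-Rep. Since $n=N^{O(1)}$, the result follows. □

### 2.2 A space-time graph with unique paths

Fix an integer $d\ge5$ and put $r=2d+1$. In the rest of Section 2, implicit constants may depend on $d$. We use a time-expanded version of the graph built by Kosowski et al. (2019) for hub labelings.

Given an integer $R$, the vertices of the graph $\mathcal T$, called *points*, are the triples $(j,z,t)$ with
$$j\in\{0,\dots,2d\},\qquad z\in\{0,\dots,3R\}^d,\qquad t\in\{0,\dots,2dR^2\}.$$
We call $j$ the *layer*. For each $a\in\{0,\dots,R-1\}$, an arc of *step* $a$ goes from $(j-1,z,t)$ to $(j,z+ae_i,t+a^2)$, provided the latter is a point. Here $e_i$ is the unit vector with $i\equiv j\pmod d$. The graph has $O(R^{d+2})$ points and $O(R^{d+3})$ arcs.

For $z,u\in\{0,\dots,R-1\}^d$, the path from $(0,z,0)$ with steps $u_1,\dots,u_d,u_1,\dots,u_d$ is called a *line*. It has $r$ points and ends at $(2d,z+2u,2\|u\|^2)$. There are $R^{2d}$ lines.

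**Proposition 3** *(a) A line is the only path between its ends.*

*(b) A point lies on at most $R^d$ lines.*

*(c) Distinct lines with the same first point meet only in layers below $d$. Distinct lines with the same last point meet only in layers above $d$.*

**Proof:** Consider a path with the same ends as the line $(z,u)$, and let $u',u''$ be the step vectors of its two halves. Then $u'+u''=2u$ and $\|u'\|^2+\|u''\|^2=2\|u\|^2$. Hence $\|u'-u''\|^2=0$, which proves (a).

In layer $j$, the line has position $z+\Delta_ju$, where $\Delta_j$ is a diagonal matrix depending only on $j$. A point and $u$ thus determine $z$, which proves (b). For $j\ge d$, the matrix $\Delta_j$ is invertible, so this position and $z$ determine $u$. For $j\le d$, the matrix $2I-\Delta_j$ is invertible, so this position and $z+2u$ determine $u$. This proves (c). □

### 2.3 Walks avoiding prescribed points

The next statement is related to results on rainbow subdivisions (Jiang et al., 2021; Tomon, 2022), with points in the role of colours. The cores in its proof are chosen as in the sunflower literature (Alweiss et al., 2021), and the last step is dependent random choice (Fox and Sudakov, 2011).

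**Proposition 4** *There is an integer $\ell=\ell(d)$ such that the following holds for every sufficiently large integer $\omega$, with $R=\omega^{4r}$. Let $H$ be a simple bipartite graph in which each vertex has an associated point and the edges are distinct lines. Suppose that each edge runs from the point of its left vertex to the point of its right vertex, and that $|E(H)|\ge2R|V(H)|>0$.*

*Then there are vertices $h_1,\dots,h_\omega$ of $H$ and pairwise disjoint sets $K_1,\dots,K_\omega$ of at most $r$ points such that:*

*(a) $K_i$ contains the point of $h_i$;*

*(b) for $i\ne i'$ and any set $W$ of at most $\omega$ points outside $K_i\cup K_{i'}$, some walk of $H$ joins $h_i$ to $h_{i'}$ using at most $\ell$ edges, none of which meets $W$.*

**Proof:** Put $\theta=\omega^4$ and $\eta=4/\theta$, so that $R=\theta^r$.

*Step 1: cores.* Treat each vertex $h$ of $H$ separately. While the set $E_h$ of its unassigned edges has more than $R$ elements, choose an inclusion-maximal point set $K$ contained in at least $\theta^{-|K|}|E_h|$ lines of $E_h$. Assign all lines of $E_h$ containing $K$ to a new *class* with *core* $K$. Since $|K|\le r$, the class has at least two lines. By maximality, a point outside $K$ lies on less than a fraction $1/\theta$ of them. In particular, $K$ contains the point of $h$.

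Delete the edges left unassigned at one of their ends. There are at most $R|V(H)|\le|E(H)|/2$ of these. Then, as long as a nonempty class retains less than a quarter of its original edges, delete its remaining edges. The original class sizes sum to at most $2|E(H)|$, so this removes fewer than $|E(H)|/2$ edges.

The surviving classes and lines therefore form a nonempty simple bipartite graph $H'$ without isolated vertices, and its walks project to walks of $H$. It has at most $R^{2d}$ vertices, since each class had two lines or more and each line is in at most two classes. Writing $K(a)$ for the core of class $a$, we have:

(i) $K(a)$ is contained in every edge at $a$, and any other point lies on at most a fraction $\eta$ of these edges;

(ii) adjacent classes have disjoint cores, by Proposition 3(c).

*Step 2: linked pairs.* Let $X_0,X_1,\dots$ be the simple random walk on $H'$, with $X_0$ chosen proportionally to degree. It is stationary and reversible. Let $\phi_j$ be its $j$-step transition probabilities. The conditional entropy $f(j)=-\mathbb E\ln\phi_j(X_0,X_j)$ lies between $0$ and $2dr\ln\theta$. With $J=32dr$, some $j\in\{1,2,4,\dots,2^{J-1}\}$ therefore satisfies $f(2j)-f(j)\le(\ln\theta)/16$. Fix this $j$ and set
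$$Y=\frac{\phi_j(X_j,X_{2j})}{\phi_{2j}(X_0,X_{2j})},\qquad Y'=\frac{\phi_j(X_j,X_0)}{\phi_{2j}(X_{2j},X_0)}.$$
We have $\mathbb E\ln Y=f(2j)-f(j)$. Conditioning on $X_0$ and $X_j$ gives $\mathbb E[1/Y]\le1$. As $\max\{\ln Y,0\}\le\ln Y+1/Y$, Markov's inequality yields $\Pr(Y>\Lambda)\le1/8$ for $\Lambda=e^8\omega^2$. By reversibility, the same holds for $Y'$.

Call the walk $X_0,\dots,X_{2j}$ *typical* if $Y,Y'\le\Lambda$. Call $a$ and $b$ *linked* if $\phi_{2j}(a,b)>0$ and, given $X_0=a$ and $X_{2j}=b$, the walk is typical with probability at least $1/2$. This relation is symmetric. Since the walk is typical with probability at least $3/4$, its ends are linked with probability at least $1/2$. We claim:

(iii) if $a,b$ are linked and $W$ has at most $\omega$ points, all outside $K(a)\cup K(b)$, then some walk of length $2j$ from $a$ to $b$ has no edge meeting $W$.

Start an unconditioned walk at $a$. Until an edge meets $W$, the core of the current class is disjoint from $W$. By (i), the first $j$ edges thus meet $W$ with probability at most $j\omega\eta$. Conditioning on $X_{2j}=b$ multiplies the probability of each first half by its value of $Y$. So the conditional probability that the walk is typical and meets $W$ in its first half is at most $\Lambda j\omega\eta$. The second half is symmetric. For large $\omega$, we have $2\Lambda j\omega\eta=8e^8j/\omega<1/2$, and (iii) follows.

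*Step 3: choice of the vertices.* Given $X_j=z$, the ends $X_0$ and $X_{2j}$ are independent with law $\mu=\phi_j(z,\cdot)$. Fix $z$ so that two independent samples from $\mu$ are linked with probability at least $1/2$. Every point $v$ satisfies
$$\mu\{a:v\in K(a)\}\le\eta. \tag{1}$$
Indeed, consider the last step of the walk from $z$. If $v$ is in the core of the class being left, it is not in the next core, by (ii). Otherwise, by (i), the edge taken contains $v$ with probability at most $\eta$.

Let $N(b)$ be the set of classes linked to $b$. Call $(a,a')$ *poor* if $\mu(N(a)\cap N(a'))<1/(8\omega^2)$. Let $\psi(b)$ be the $\mu\times\mu$ measure of the poor pairs in $N(b)\times N(b)$. For $b$ drawn from $\mu$, we have $\mathbb E[\mu(N(b))^2]\ge1/4$ and $\mathbb E\psi(b)\le1/(8\omega^2)$. Hence some $b$ satisfies
$$\mu(N(b))^2-\omega^2\psi(b)\ge1/8.$$

Draw $a_1,\dots,a_\omega$ independently from $\mu$ conditioned on $N(b)$. A given pair is poor with probability at most $1/\omega^2$. Since $\mu(N(b))>1/3$, inequality (1) shows that its cores intersect with probability at most $3r\eta$. For large $\omega$, there is thus an outcome with disjoint cores and no poor pair. Let $K_i=K(a_i)$, and let $h_i$ be the vertex of $H$ from which $a_i$ was formed.

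Finally, take $i,i'$ and $W$ as in (b). By (1), the classes whose cores meet $W$ have measure at most $\omega\eta<1/(8\omega^2)$. Some class linked to both $a_i$ and $a_{i'}$ therefore has its core outside $W$. Applying (iii) twice gives a walk of length $4j$. We may take $\ell=2^{J+1}$. □

### 2.4 Reduction from 3-SAT

We use the quasi-linear PCP theorem of Ben-Sasson and Sudan (2008) and Dinur (2007), as stated in Dinur and Manurangsi (2018, Theorem 6). For some constant $\gamma>0$, a 3-CNF formula with $m_0$ clauses can be transformed in polynomial time into a 3-CNF formula $\Phi$ with $m\le m_0\,\mathrm{polylog}\,m_0$ clauses. If the original formula is satisfiable, so is $\Phi$. Otherwise, every assignment violates at least a fraction $\gamma$ of the clauses of $\Phi$. The use of partial assignments on pseudorandom clause sets also follows Dinur and Manurangsi (2018).

**Proof of Proposition 1(a):** Fix $d>4/(3\varepsilon)$, and let $\ell$ be given by Proposition 4. For a large power of two $\kappa$, put
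$$t=\kappa^{r+1},\qquad N=t^2\kappa^{r\ell+1},\qquad \omega=\kappa N,\qquad R=\omega^{4r}.$$
Identify the points of $\mathcal T$ with distinct elements of a field $\mathbb F$ of order $R^{d+3}$. The number of polynomials of degree less than $2r\ell$ over $\mathbb F$ is $\kappa^\alpha$, where $\alpha$ depends only on $d$. Take for $\kappa$ the largest power of two with $\kappa^\alpha\le m$. We may suppose that $m$, and hence $\kappa$, is large.

*Construction.* Repeat some clauses of $\Phi$ so that their number $m'\le2m$ is a multiple of $\kappa^\alpha$. This at worst halves $\gamma$. Assign a polynomial to each clause, using all polynomials equally often. Fix $\mathbb F_0\subset\mathbb F$ of size $|\mathbb F|/\kappa$. For a point $v$, let $S_v$ be the set of clauses whose polynomial maps $v$ into $\mathbb F_0$. For a point set $Y$, put $S(Y)=\bigcap_{v\in Y}S_v$, where $S(\emptyset)$ is the set of all clauses.

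For a uniformly random clause, the events of belonging to the sets $S_v$ are $2r\ell$-wise independent, each with probability $1/\kappa$. Suppose that $Y_1,\dots,Y_j$ are disjoint sets of at most $b\le r\ell$ points. The events of belonging to the sets $S(Y_i)$ are then pairwise independent, and Chebyshev's inequality gives
$$\Pr\bigl(\text{the clause lies in no }S(Y_i)\bigr)\le\kappa^b/j. \tag{2}$$

The digraph $D$ has a vertex $(v,\sigma)$ for each point $v$ and each assignment $\sigma$ to the variables of $S_v$ which satisfies $S_v$. There is an arc from $(v,\sigma)$ to $(v',\sigma')$ if $(v,v')$ is an arc of $\mathcal T$ and $\sigma,\sigma'$ agree on their common variables. For each point $v$ of layer $0$, add a vertex $\bar v$ with arcs to all $(v,\sigma)$. For each point $v$ of layer $2d$, add a vertex $\bar v$ with arcs from all $(v,\sigma)$. Let $\Pi$ contain $(\bar v,\bar v')$ for each line from $v$ to $v'$.

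Take the auxiliary instance with $w=0$ and $L=B=R^d$. Its costs are in $\{0,1\}$ and it has $k=R^{3d}$ demands. Each point has at most $8^{m'/\kappa}$ assignments, so the construction takes time $2^{O(m^{1-1/\alpha})}$.

*Satisfiable formulas.* The restrictions of a satisfying assignment define a copy of $\mathcal T$ in $D$. Route each pair along its line in this copy. Propositions 2(a) and 3(b) give $\mathrm{OPT}=O(R^{d+3})$.

*Unsatisfiable formulas.* Suppose that some solution has cost $M\le R^{2d-1}/8$. Then $MB\le k/2$, so one of the sets $F_i$ of Proposition 2(b) joins at least $R^{2d}/2$ pairs. Choose a path in this set for each such pair. By Proposition 3(a), the path projects onto the line of the pair.

Let $H$ have one edge for each chosen path, joining its vertices $(v,\sigma)$ in layers $0$ and $2d$. Since $F_i$ is a union of at most $M$ paths, $|V(H)|\le2M$. Hence $|E(H)|\ge2R|V(H)|$ and Proposition 4 applies. Keep only $h_1,\dots,h_t$, and let $\sigma_i$ be the assignment of $h_i$.

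For each pair $i<i'$, choose $N$ walks from $h_i$ to $h_{i'}$ in succession. Let $Y^{ii'}_j$ be the set of points outside $K_i\cup K_{i'}$ on the lines of the $j$th walk. It has at most $r\ell$ elements. Since $r\ell N\le\omega$, Proposition 4(b) lets us make $Y^{ii'}_1,\dots,Y^{ii'}_N$ disjoint.

Call a clause *good* if it lies in some $S(K_i)$ and, for every pair $i<i'$, in some $S(Y^{ii'}_j)$. By (2), the fraction of clauses that are not good is at most
$$\kappa^r/t+t^2\kappa^{r\ell}/N=2/\kappa.$$

Say that $i$ *sees* a variable $x$ if $x$ occurs in $S_v$ for every $v\in K_i$. By Proposition 4(a), $\sigma_i(x)$ is then defined. Suppose that $x$ occurs in a good clause and is seen by $i$ and $i'$. Choose $j$ so that this clause lies in $S(Y^{ii'}_j)$. Then $x$ occurs in $S_v$ for every point $v$ on every line of the $j$th walk. Its value is preserved by each arc of $D$ along these lines, and consecutive edges of the walk share a vertex $(v,\sigma)$. Hence $\sigma_i(x)=\sigma_{i'}(x)$.

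Give each variable of a good clause this common value. A good clause lies in some $S(K_i)$, so $i$ sees all its variables and $\sigma_i$ satisfies it. We have thus satisfied all but a fraction $2/\kappa<\gamma/2$ of the clauses, a contradiction. Therefore $\mathrm{OPT}>R^{2d-1}/8$.

The two cases differ by a factor $\Omega(R^{d-4})=\Omega(k^{1/3-4/(3d)})$. A polynomial-time $O(k^{1/3-\varepsilon})$-approximation algorithm would distinguish them for large $m$. It would then decide 3-SAT in time $2^{O(m_0^{1-1/(2\alpha)})}$, contrary to (H). □

## 3 A linear programming formulation for small demands

We now turn to the algorithm. Scale the data so that $B=1$ and the costs are integers. Suppose that $k\ge2$, dividing a lone demand into two halves if necessary, and put $g=\lceil k^{1/3}\rceil$.

Frieze et al. (1982) gave a polynomial-time $O(\log N)$-approximation for the asymmetric travelling salesman problem with triangle inequalities on $N$ vertices. It provides a circuit $C$ through the depot and the set $U$ of terminals, of cost
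$$\tau=O(\log k)\,\mathrm{OPT}.$$
If $\tau=0$, repeating $C$ solves the instance at no cost. We may thus suppose that $\mathrm{OPT}\ge1$. We order $U=\{u_1,\dots,u_N\}$ along $C$, starting from the depot. Two turns of $C$ deliver any set of demands of total volume at most 1.

Until §5.2, we fix an integer $s$ with $g\le s<k$ and a nonempty set $Q\subseteq P$ such that
$$\frac1{2s}<q^p\le\frac1s\qquad\forall p\in Q. \tag{3}$$

### 3.1 Groups and bundles

Sort $Q$ by origins and cut it into consecutive *origin groups* of $gs$ demands, the last one possibly smaller. Define *destination groups* in the same way. Since $k\le g^2s$, there are at most $g$ groups of each kind.

Suppose that each demand has to be moved forward on $C$ between two origins of its own origin group. Then $g$ turns of $C$ suffice. Indeed, the groups occupy arc-disjoint parts of $C$, so one turn can move $s$ demands of every group. The same holds for destination groups.

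A *bundle* $\beta$ consists of:

* a nonempty set $S_\beta$ of at most $s$ demands from one destination group;
* a *hub*, which is the destination of a demand of that group and comes no later than any destination of $S_\beta$;
* a tree on stops, directed towards the hub, which contains the origins of $S_\beta$.

Bundles play the role of the junction trees of Chekuri et al. (2011). In each origin group meeting $S_\beta$, the last origin of a demand of $S_\beta$ is the *boarding stop* of the demands of $S_\beta$ in that group. Only the paths of the tree from the boarding stops to the hub will be used. They form a tree with at most $g$ leaves, all of them terminals.

Take the heavy path decomposition of this tree. That is, at each inner vertex other than the hub, the outgoing arc prolongs an incoming arc with the most leaves behind it. This partitions the arcs into at most $g$ paths, each starting at a leaf. On the way to the hub, each change of path at least doubles the number of leaves behind, so at most $1+\lfloor\log_2g\rfloor$ paths are met.

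A path that does not end at a terminal is prolonged by one arc to some terminal, and this choice is part of the bundle. The resulting walks are the *legs* of $\beta$. Let $c(\beta)$ be their total cost. For $u\in U$, let $b_\beta(u)$ be the number of legs starting at $u$ minus the number ending there. Writing $b_\beta(I)=\sum_{u\in I}b_\beta(u)$, we have
$$b_\beta(U)=0,\qquad\sum_{u\in U}|b_\beta(u)|\le2g. \tag{4}$$

### 3.2 The linear program

A *plan* $\mathcal S$ is a family of bundles whose demand sets partition $Q$. Let $c(\mathcal S)$ and $b_{\mathcal S}$ be the sums of $c(\beta)$ and $b_\beta$ over its bundles. We use a variable $\lambda_{\mathcal S}$ for each plan, and a variable $z_{uv}$ for the empty moves between distinct terminals $u$ and $v$:
$$\min\ \sum_{\mathcal S}c(\mathcal S)\lambda_{\mathcal S}+\sum_{u,v}c(u,v)z_{uv}$$
subject to
$$\sum_{\mathcal S}b_{\mathcal S}(u)\lambda_{\mathcal S}+\sum_v(z_{uv}-z_{vu})=0\qquad\forall u\in U, \tag{5}$$
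$$\sum_{\mathcal S}\lambda_{\mathcal S}=1,\qquad\lambda\ge0,\quad z\ge0. \tag{6}$$
The dual maximizes $\xi$ over $\xi\in\mathbb R$ and $\pi\in\mathbb R^U$ subject to
$$c(u,v)+\pi(u)-\pi(v)\ge0\qquad\forall u,v\in U, \tag{7}$$
$$c(\mathcal S)+\pi^Tb_{\mathcal S}\ge\xi\qquad\text{for all plans }\mathcal S. \tag{8}$$

## 4 Separation

Constraints (8) can be separated approximately. We need the following result of Charikar et al. (1999). Given a digraph with nonnegative costs, a root, a set of marked vertices and an integer $j$, consider the arborescences from the root that contain at least $j$ marked vertices. For fixed $\varepsilon>0$, one whose cost is within a factor $O(j^\varepsilon)$ of the minimum can be found in polynomial time.

**Proposition 5** *For fixed $\varepsilon>0$, there is a bound $\Gamma=O(gk^\varepsilon\log k)\,\mathrm{OPT}$ such that, for every rational $\pi$ satisfying (7), a plan with $c(\mathcal S)+\pi^Tb_{\mathcal S}\le\Gamma$ can be found in polynomial time.*

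**Proof:** Extend $\pi$ to $V$ by $\pi(v)=\max_{u\in U}(\pi(u)-c(v,u))$. By (7), this leaves $\pi$ unchanged on $U$. Set $c^\pi(u,v)=c(u,v)+\pi(u)-\pi(v)$. The triangle inequalities for $c$ imply that $c^\pi$ is nonnegative and satisfies them too. Every vertex outside $U$ has an arc of zero $c^\pi$-cost to a terminal, and we use these arcs to prolong the legs.

The $c^\pi$-cost of the legs of $\beta$ is $c(\beta)+\pi^Tb_\beta$, and it is at most the $c^\pi$-cost of the tree of $\beta$. It thus suffices to find a plan with cheap trees. We claim that each nonempty $Q'\subseteq Q$ contains the demand set of a bundle whose tree $T$ satisfies
$$\frac{c^\pi(T)}{|S_\beta|}\le(4g+8)\frac{\mathrm{OPT}}{|Q'|}. \tag{9}$$

Let $(y,x)$ come from an optimal solution. Since $y$ is a circulation, its $c^\pi$-cost is OPT. For $p\in Q'$, let $W_p$ be a path of least $c^\pi$-cost in a path decomposition of $x^p$. Then $\sum_pq^pc^\pi(W_p)\le\mathrm{OPT}$. By (3), at least half of these paths have $c^\pi$-cost at most $\Lambda=4s\,\mathrm{OPT}/|Q'|$. Some destination group contains a set $Q''$ of at least $|Q'|/(2g)$ of the corresponding demands.

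Build a forest by treating $Q''$ in the order of its destinations. For demand $p$, add the part of $W_p$ from $o^p$ to its first vertex already in the forest. If there is no such vertex, add all of $W_p$ and make $d^p$ a root. The forest lies in the support of $y$, so its $c^\pi$-cost is at most OPT.

Let $p(v)$ be the demand that added vertex $v$. Then $c^\pi(v,d^{p(v)})\le\Lambda$, and $d^{p(v)}=v$ when $v$ is a root. The path from $o^p$ to its root never changes once $p$ has been treated. If it contains $v$, then $p(v)$ was treated no later than $p$. Hence $d^{p(v)}$ is an admissible hub for all demands of $Q''$ whose paths to the root contain $v$.

A component containing the origins of at most $s$ demands of $Q''$ forms one bundle. In a component with $m>s$ demands, list them in a depth-first order of their origins and cut the list into $\lceil m/s\rceil\le2m/s$ consecutive parts of size at most $s$. For each part, take the minimal subtree connecting its origins, and add the arc from its top vertex $v$ to $d^{p(v)}$ if these differ. The result contains a tree of a bundle for this part.

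The demands whose origins lie behind a given arc form an interval of the list. A minimal subtree uses the arc only if its part has demands both inside and outside this interval. Thus each arc is used at most twice. We have partitioned $Q''$ into bundles whose trees have total $c^\pi$-cost at most
$$2\,\mathrm{OPT}+\frac{2|Q''|}{s}\Lambda=2\,\mathrm{OPT}+\frac{8|Q''|}{|Q'|}\mathrm{OPT}.$$
Dividing by $|Q''|$ proves (9).

To find a bundle within a factor $O(k^\varepsilon)$ of (9), enumerate the destination group, the hub and the number $j\le s$ of demands. For each admissible demand of $Q'$, add a marked vertex with an arc of cost zero to its origin. Apply the algorithm of Charikar et al. to the reversed graph with costs $c^\pi$, and keep $j$ of the demands reached.

Starting from $Q'=Q$, we repeatedly take the bundle found with the least cost per demand and remove its demands. The total cost is at most $O(gk^\varepsilon)\,\mathrm{OPT}\sum_{j\le k}1/j$. □

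We pass from approximate separation to a primal solution in the standard way (Carr and Vempala, 2002).

**Proposition 6** *A solution of (5)–(6) with polynomial support and value $O(gk^\varepsilon\log k)\,\mathrm{OPT}$ can be found in polynomial time.*

**Proof:** We may suppose that $\Gamma\ge1$. For $\xi=1,2,4,\dots$, apply the ellipsoid method (Grötschel et al., 1988) to the system (7)–(8) in the variables $\pi$. At each queried point, first test (7). If (7) holds, test (8) for the plan of Proposition 5. If this inequality also holds, abandon the current $\xi$.

No run with $\xi>\Gamma$ is abandoned. For some $\xi\le2\Gamma$, we therefore obtain polynomially many plans whose inequalities (8), together with (7), have no solution. By duality, the primal program restricted to these plans has value less than $\xi$, and we solve it. □

## 5 The approximation algorithm

### 5.1 Rounding

We must select bundles that cover many demands while nearly preserving the balance (5). We combine the method of Beck and Fiala (1981) with a second-moment estimate. Bansal (2019) developed a general randomized framework for combinations of this kind; the argument below is deterministic.

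**Proposition 7** *From a solution of (5)–(6) with polynomial support and value $Z$, one can construct in polynomial time a route that delivers at least $|Q|/3$ demands of $Q$ at cost $O(\log k)(Z+g\tau\log^2k)$.*

**Proof:** Regard bundles of different plans as distinct. Give each bundle $\beta$ of a plan $\mathcal S$ the weight $a_\beta=a^0_\beta=\lambda_{\mathcal S}$. Put
$$m_p(a)=\sum_{\beta:\,p\in S_\beta}a_\beta,\qquad f(a)=\sum_{p\in Q}m_p(a)^2+2\sum_\beta|S_\beta|a_\beta(1-a_\beta).$$
Initially $m_p=1$ for every $p$, and $f\le3|Q|$.

Consider the dyadic intervals of $u_1,\dots,u_N$. They form $\ell=1+\lceil\log_2N\rceil$ levels, and each prefix of $U$ is a disjoint union of at most $\ell$ of them. Let $\mathcal F$ be the current set of bundles with $0<a_\beta<1$. Call an interval $I$ *heavy* if $\sum_{\beta\in\mathcal F}|b_\beta(I)|>8g\ell$. By (4), there are at most $|\mathcal F|/4$ heavy intervals.

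Suppose that $|\mathcal F|\ge8$. Let $E\subseteq\mathbb R^{\mathcal F}$ be the space of directions that preserve $\sum_\beta c(\beta)a_\beta$, $\sum_\beta|S_\beta|a_\beta$, and $\sum_\beta b_\beta(I)a_\beta$ for every heavy $I$. Its dimension is at least $|\mathcal F|/2$. Define
$$\langle e,e'\rangle=\sum_{\beta\in\mathcal F}|S_\beta|e_\beta e'_\beta,\qquad \Psi(e)=\sum_{p\in Q}m_p(e)^2.$$
The sum of $\Psi(e)/\langle e,e\rangle$ over an orthogonal basis of $\mathbb R^{\mathcal F}$ is a trace. The coordinate basis shows that it equals $|\mathcal F|$. Since $\Psi\ge0$, any orthogonal basis of $E$ contains a vector $e$ with $\Psi(e)\le2\langle e,e\rangle$.

The function $f$ is concave in this direction. Hence we can move along $e$ or $-e$ until a weight reaches 0 or 1, ending with no larger value of $f$. We repeat this until $|\mathcal F|\le7$. The direction depends only on $\mathcal F$ and the bundles, and can be taken integral and of polynomial size. Each step multiplies the common denominator of the weights by at most one of its entries, so the process is polynomial.

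At the end, $\sum_pm_p(a)=|Q|$ and $\sum_pm_p(a)^2\le3|Q|$. By the Cauchy–Schwarz inequality, the bundles of positive weight cover at least $|Q|/3$ demands. We *select* the bundles of weight 1. Their cost is at most $\sum_\beta c(\beta)a^0_\beta$. Put
$$\Delta=\sum_{\beta\text{ selected}}b_\beta-\sum_\beta a^0_\beta b_\beta.$$
An interval that is not heavy never becomes heavy later. From the first such moment on, its sum changes by at most $8g\ell$, including the final removal of the fractional bundles. An interval that stays heavy is affected only by this removal, hence by at most $14g$. Every prefix $I$ of $U$ therefore satisfies $|\Delta(I)|\le14g\ell^2$.

Increase $z$ on the arc $(u_j,u_{j+1})$ by $14g\ell^2-\Delta(\{u_1,\dots,u_j\})$, where $u_{N+1}=u_1$. These amounts are nonnegative and cost at most $28g\ell^2\tau$. Since $\Delta(U)=0$, their net outflow at each terminal $u$ is $-\Delta(u)$. By (5), the new vector $z$ balances the legs of the selected bundles.

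The imbalances of these legs are integers. A minimum-cost flow computation thus replaces $z$ by an integral vector of no greater cost, with polynomially bounded entries. The legs, these empty moves and one copy of $C$ form a connected Eulerian multigraph, each leg being viewed as a single arc. We obtain a closed walk of cost at most $Z+(28g\ell^2+1)\tau$.

Assign each demand covered by the selected bundles to one of them. The route has four stages.

1. Make $g$ turns of $C$ to bring the assigned demands to their boarding stops.
2. Follow the closed walk $1+\lfloor\log_2g\rfloor$ times. Each leg carries only demands of its own bundle, hence a volume at most 1. Each pass advances every such demand through at least one more leg, until it is at its hub.
3. Make $g$ turns of $C$ to bring these demands from their hubs to their destinations.
4. For each of the at most seven fractional bundles, make two turns of $C$ to deliver its remaining demands.

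Since $\ell=O(\log k)$, the cost is as stated. □

### 5.2 Arbitrary volumes

As volumes are encoded in binary, a route may have exponentially many arcs. We therefore allow it to be described by closed walks and their loads, together with numbers of repetitions.

**Proposition 8** *For every fixed $\varepsilon>0$, the SPDPR has a deterministic polynomial-time $O(k^{1/3+\varepsilon})$-approximation algorithm. For $k\ge2$, its solution uses one vehicle and splits no demand of volume at most $B$.*

**Proof:** Consider first the set $P_0$ of demands with $q^p>1/g$. Let $(y,x)$ come from an optimal solution, and let $\chi^p$ be the incidence vector of the arc $(o^p,d^p)$. The vector
$$y-\sum_{p\in P_0}x^p+\sum_{p\in P_0}q^p\chi^p$$
is a circulation, and it costs at most OPT by the triangle inequalities. Since $\lceil q^p\rceil\le(g+1)q^p$ on $P_0$, multiplying it by $g+1$ gives a circulation that is at least $\sum_{p\in P_0}\lceil q^p\rceil\chi^p$.

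Compute a cheapest integral circulation with these lower bounds. Decompose it into circuits with multiplicities, and attach to $C$ those containing a terminal. Reserve $\lceil q^p\rceil$ traversals of $(o^p,d^p)$ for demand $p$. This delivers $P_0$ at cost at most $(g+1)\mathrm{OPT}+\tau$.

The demands with $q^p\le1/k$ have total volume at most 1 and are delivered at cost $2\tau$.

The other demands fall into $O(\log k)$ sets satisfying (3), with $s=g,2g,4g,\dots$ and $s<k$. For each set, apply Propositions 6 and 7 repeatedly to the demands not yet delivered. This takes $O(\log k)$ rounds, each of cost $O(gk^\varepsilon\log^4k)\,\mathrm{OPT}$. The total cost is $O(k^{1/3+\varepsilon}\log^6k)\,\mathrm{OPT}$, and running the algorithm with $\varepsilon/2$ gives the result. □

## 6 Concluding remarks

Propositions 1(a) and 8 show that, under (H), the infimum of the exponents $\alpha$ for which the SPDPR has a polynomial-time $O(k^\alpha)$-approximation is $1/3$. The value is the same for arbitrary instances and for instances with one vehicle, unit volumes and costs in $\{0,1\}$. In contrast, the unit-volume problem with symmetric costs has a logarithmic ratio in $n$.

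Several questions remain. We do not know whether (H) can be replaced by $\mathrm P\ne\mathrm{NP}$ in Proposition 1(a). Our results also leave open the best ratio in terms of $n$ alone. Finally, the algorithm relies on the ellipsoid method and on directed Steiner tree computations, and it has not been implemented. It would be useful to know whether bundles make good columns in a practical method.

## References and Notes

1. Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021) 'Improved bounds for the sunflower lemma', *Annals of Mathematics*, Vol. 194, pp.795–815.
2. Bansal, N. (2019) 'On a generalization of iterated and randomized rounding', *Proceedings of STOC*.
3. Beck, J. and Fiala, T. (1981) '"Integer-making" theorems', *Discrete Applied Mathematics*, Vol. 3, pp.1–8.
4. Ben-Sasson, E. and Sudan, M. (2008) 'Short PCPs with polylog query complexity', *SIAM Journal on Computing*, Vol. 38, pp.551–607.
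5. Carr, R. and Vempala, S. (2002) 'Randomized metarounding', *Random Structures and Algorithms*, Vol. 20, pp.343–352.
6. Charikar, M., Chekuri, C., Cheung, T., Dai, Z., Goel, A., Guha, S. and Li, M. (1999) 'Approximation algorithms for directed Steiner problems', *Journal of Algorithms*, Vol. 33, pp.73–91.
7. Charikar, M. and Raghavachari, B. (1998) 'The finite capacity dial-a-ride problem', *Proceedings of FOCS*.
8. Chekuri, C., Even, G., Gupta, A. and Segev, D. (2011) 'Set connectivity problems in undirected graphs and the directed Steiner network problem', *ACM Transactions on Algorithms*, Vol. 7, No. 2.
9. Dinur, I. (2007) 'The PCP theorem by gap amplification', *Journal of the ACM*, Vol. 54, No. 3.
10. Dinur, I. and Manurangsi, P. (2018) 'ETH-hardness of approximating 2-CSPs and directed Steiner network', arXiv:1805.03867.
11. Dodis, Y. and Khanna, S. (1999) 'Designing networks with bounded pairwise distance', *Proceedings of STOC*.
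12. Fakcharoenphol, J., Rao, S. and Talwar, K. (2004) 'A tight bound on approximating arbitrary metrics by tree metrics', *Journal of Computer and System Sciences*, Vol. 69, pp.485–497.
13. Fox, J. and Sudakov, B. (2011) 'Dependent random choice', *Random Structures and Algorithms*, Vol. 38, pp.68–99.
14. Frieze, A.M., Galbiati, G. and Maffioli, F. (1982) 'On the worst-case performance of some algorithms for the asymmetric traveling salesman problem', *Networks*, Vol. 12, pp.23–39.
15. Gørtz, I.L. (2006) 'Hardness of preemptive finite capacity dial-a-ride', *Proceedings of APPROX*, pp.200–211.
16. Grötschel, M., Lovász, L. and Schrijver, A. (1988) *Geometric Algorithms and Combinatorial Optimization*, Springer.
17. Jiang, T., Letzter, S., Methuku, A. and Yepremyan, L. (2021) 'Rainbow subdivisions of cliques', arXiv:2108.08814.
18. Kerivin, H.L.M., Lacroix, M., Mahjoub, A.R. and Quilliot, A. (2008) 'The splittable pickup and delivery problem with reloads', *European Journal of Industrial Engineering*, Vol. 2, No. 2.
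19. Kortsarz, G. (2001) 'On the hardness of approximating spanners', *Algorithmica*, Vol. 30, pp.432–450.
20. Kosowski, A., Uznański, P. and Viennot, L. (2019) 'Hardness of exact distance queries in sparse graphs through hub labeling', arXiv:1902.07055.
21. MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J. and Lynch, J. (2026) 'ETH is dead, long live SH', arXiv:2611.02650.
22. Tomon, I. (2022) 'Robust (rainbow) subdivisions and simplicial cycles', arXiv:2201.12309.
23. Zhao, J. and Xiao, M. (2026) 'Approximation and inapproximability of non-preemptive dial-a-ride', arXiv:2610.30021.
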